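# THE DIP OF THE OPTIMAL TWO-MEANS PROJECTION IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split $n$ points from $N(0,I_d)$ into the two clusters with the largest between cluster sum of squares, and project them onto the line through the cluster means. We prove that for $d\ge C\log n$ the dip of this projection has, with high probability, the exact order $\min(1,d/n)^{3/5}$. With its usual critical values, the dip test on this projection therefore starts to find false clusters when $d$ is of order $n^{1/6}$. The cause is a cusp at the cluster boundary. For $C\log n\le d\le cn$ and $Cd/n\le t\le c$, the slab of half-width $t$ around the boundary lacks a number of points of order $\sqrt{ndt}$. In this range of $d$, the lower bound on the dip extends, up to a logarithmic factor, to balanced k-means fixed points that cannot be improved by moving at most $n^{4/5}d^{1/5}$ points. Here $c$ and $C$ are absolute constants.

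*ACM Computing Classification System* (1998): I.5.3, G.3.

*Key words:* Clustering, bimodality, dip test, projection, high dimensions.

**1. Introduction and notations.** Palejev [19], following Day [8] and Hartigan [13], shows by simulation that a spherical normal sample looks bimodal on the line through its two k-means centers, and increasingly so as the dimension grows. He sets the projection aside and builds a test on the between cluster sum of squares. We ask how bimodal the projection is, and in what dimension this begins to matter.

We measure bimodality by the dip of Hartigan and Hartigan [14], whose usual critical values have order $n^{-1/2}$. In a fixed direction the dip of a normal sample has the smaller order $n^{-3/5}$, see Cheng and Hall [7]. The two-means axis is used for testing by Hamerly and Elkan [12]. Guo and Shah [11] compute the dip along it, and split the sample to avoid selection bias.

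The closest theory treats all projections at once. Diaconis and Freedman [9] prove that they are uniformly close to normal when $d/n\to0$. Bickel, Kur and Nadler [4] and Montanari and Zhou [16, 17] study which limits occur when $d$ is proportional to $n$. Bartl and Mendelson [2, 3] give uniform finite-sample bounds, which for the mass of a short interval contain a logarithmic factor. None of these works gives a lower bound for the dip along the two-means axis. Moving single points shows that optimal clusters are separated by a gap, see Telgarsky and Vattani [24]. For $d\ll n$ that gap only forces a dip of order $d/n$.

We first express optimality as a family of convex constraints. Next we bound the number of points missing near the boundary, without a logarithmic loss (Theorem 3.4). We then match this bound for $C\log n\le d\le cn$ (Theorem 4.3). Finally we obtain the order of the dip for $d\ge C\log n$ (Theorem 5.1), the threshold $n^{1/6}$ (Corollary 5.2), and a lower bound for balanced local optima (Theorem 5.3).

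Three ideas are borrowed. Decomposing the data along a cluster contrast is standard in selective inference [10]. That stability depletes small local fields is a familiar principle for spin glasses [18]. Subag [22] uses second-order directions whose failure probability is small enough for a union bound over the sphere, and we do the same in Section 4.

Let $X$ be the matrix whose rows $x_1,\dots,x_n$ are independent $N(0,I_d)$, $d\ge2$. A split $S$ has nonempty clusters $S_\pm$, sizes $n_\pm$, means $c_\pm$ and labels $\sigma_i=\pm1$. Put
$$h=\tfrac12\|c_+-c_-\|,\qquad u=\frac{c_+-c_-}{2h},\qquad b=\tfrac12\langle c_++c_-,u\rangle,\qquad \mu=\frac{n_+-n_-}{n},$$
$$y_i=\langle x_i,u\rangle,\qquad \xi_i=y_i-b,\qquad \eta_i=\sigma_i\xi_i .$$
The depths $\eta_i$ have mean $h$ in each cluster. If they are all nonnegative, $S$ is a *fixed point* of the k-means method. Let $z_i$ be the component of $x_i-\bar x$ orthogonal to $u$.

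The between cluster sum of squares is
$$B(S)=nh^2(1-\mu^2)=\|X^Ta_S\|^2,$$
where $a_S$ is the unit vector that is constant on each cluster, has sum zero and is positive on $S_+$. The *optimal split* attains $B_{\max}=\max_SB(S)$. It is almost surely unique up to exchanging the labels.

We write $\operatorname{dip}(S)$ for the uniform distance from the empirical distribution function of the $y_i$ to the class of unimodal distribution functions. These are convex to the left of some point and concave to the right of it.

Let $g$ be a standard normal variable, with law $\gamma$, density $\phi$ and upper tail $\bar\Phi$. Let $1_t$ be the indicator of $[-t,t]$, and set
$$\nu(t)=\sum_i1_t(\xi_i),\qquad \Delta[f]=n\int f(x)\phi(b+x)\,dx-\sum_if(\xi_i),\qquad \Delta(t)=\Delta[1_t].$$
Thus $\Delta(t)$ is the number of points missing from the slab, and $\Delta(t)\le nt$. We also use
$$D=d+\log n,\qquad \alpha=D/n,\qquad \alpha'=\alpha\log(1/\alpha),\qquad h_0=\sqrt{2/\pi}.$$
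The positive constants $c,C$ may change from line to line, and are absolute unless they carry a parameter. *With high probability* means with probability at least $1-C/n$. The *grid* is $n^{-3}\mathbb Z$. In Sections 2–4 we assume that $\alpha$ is smaller than a suitable absolute constant.

**2. Optimality constraints and uniform estimates.** Let $S^A$ be obtained from $S$ by moving each point of the index set $A$ to the other cluster, and let $\mu_A$ be its value of $\mu$. Define
$$j_A=\sum_A\sigma_i,\qquad z_A=\sum_A\sigma_iz_i,\qquad \eta_A=\sum_A\eta_i,\qquad \zeta_A=(z_A,hj_A,\eta_A),$$
$$L_A=nh(1-\mu\mu_A),\qquad \Gamma_A=L_A\eta_A-\|\zeta_A\|^2 .$$
For $\omega\perp u$ and real $\beta$, let
$$G(\omega,\beta)=\sum_i\big(\sigma_i\langle z_i,\omega\rangle+\sigma_i\beta-\eta_i\big)_+ .$$

**Lemma 2.1.** *We have $\Gamma_A=\frac n4(1-\mu_A^2)(B(S)-B(S^A))$, read as zero if $S^A$ has an empty cluster. If $W=(\omega,\beta/h,-1)$, then $G(\omega,\beta)=\max_A\langle\zeta_A,W\rangle$ and*
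$$\langle\zeta_A,W\rangle\le\|W\|\sqrt{L_A^2/4-\Gamma_A}-L_A/2. \tag{1}$$
*Equality holds when $\zeta_A-(0,0,L_A/2)$ is a positive multiple of $W$. The optimal split has all $\eta_i>0$, and $\nu(r)\le4nr/h$ for all $r>0$.*

*Proof.* With $\sigma_i'$ the new labels, $\sum\sigma_i'(x_i-\bar x)=(L_A-2\eta_A)u-2z_A$. The squared norm of this vector is $n(1-\mu_A^2)B(S^A)$. Since $\mu-\mu_A=2j_A/n$, we also have $n(1-\mu_A^2)B(S)=L_A^2-4h^2j_A^2$. Subtraction gives the identity.

The maximum defining $G$ is attained by collecting the positive terms. Inequality (1) is Cauchy–Schwarz, because $\|\zeta_A-(0,0,L_A/2)\|^2=L_A^2/4-\Gamma_A$.

For the optimal split, $h^2j_A^2\le L_A\eta_A$ and $0<L_A\le2nh$. Take $A$ to be a single point, and then the set of points of one cluster with depth at most $r$. □

**Lemma 2.2.** *The following event $\mathcal G$ has high probability. In (a)–(c), $u$ is any unit vector and $y=Xu$.*

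*(a) For all real $a$,*
$$|\#\{y_i>a\}-n\bar\Phi(a)|\le C\sqrt{nD},\qquad \Big|\sum(y_i)_+^2-n/2\Big|\le C\sqrt{nD},$$
$$\Big|\sum_{y_i>a}y_i-n\phi(a)\Big|\le C(1+|a|)\sqrt{nD}.$$

*(b) For all intervals $I$, $\ |\#\{y_i\in I\}/n-\gamma(I)|\le C(\sqrt{\alpha'\gamma(I)}+\alpha')$.*

*(c) For all $a$ and $\omega\perp u$, $\ \#\{|y_i-a|<|\langle x_i,\omega\rangle|\}\le n\|\omega\|+C_1\sqrt{nD}$.*

*(d) Every split has $\sqrt{B(S)}\le\sqrt n\,J(n_+/n)+C\sqrt D$, where $J(p)=\phi(\bar\Phi^{-1}(p))/\sqrt{p(1-p)}$.*

*Proof.* The counts are taken over classes of Vapnik–Chervonenkis dimension $O(d)$. Their bounds are the usual absolute and relative deviation inequalities for such classes [6].

For the remaining bounds we use an argument of Schechtman [21]. Let $\Psi$ be 1-Lipschitz on $\mathbb R^n$. Given $X(u+u')$, the variables $\Psi(Xu)$ and $\Psi(Xu')$ have the same law, and each is subgaussian at scale $\|u-u'\|$. By Dudley's bound,
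$$\sup_u|\Psi(Xu)-E\Psi(Xu)|\le C\sqrt D$$
with probability at least $1-n^{-5}$.

For (a), apply this to $\|y_+\|$ and to $n^{-1/2}\sum(y_i-a)_+$ with $a\in n^{-1}\mathbb Z\cap[-n,n]$. Other values of $a$ follow by rounding and from $\|y\|\le2\sqrt n$. For (d), apply it to $\max_{n_+=k}\langle a_S,y\rangle$ for each $k$. The mean of this function is at most $\sqrt nJ(k/n)$, because $\sum_{S_+}y_i\le\sum(y_i-a)_++ka$, where we choose $\bar\Phi(a)=k/n$. □

On $\mathcal G$ we have in particular $\|X\|_{op}\le2\sqrt n$ and $\|\bar x\|\le C\sqrt\alpha$.

**Lemma 2.3.** *Assume $\mathcal G$. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, if $\alpha\le c_\varepsilon$, every split with $\sqrt{B(S)}\ge\sqrt{B_{\max}}-c_\varepsilon\sqrt n$ has $|\mu|\le\varepsilon$. Every fixed point with $n_\pm\ge n/3$, including the optimal split, satisfies*
$$|b|+|\mu|+|h-h_0|\le C\sqrt\alpha,\qquad L_A=nh_0+O(\sqrt{nD})\ \text{ for all }A. \tag{2}$$

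*Proof.* Cutting a fixed projection at zero gives $\sqrt{B_{\max}}\ge h_0\sqrt n-C\sqrt D$. The function $J$ is continuous and tends to zero at both ends. Comparing the normal measures of the square $[-a,a]^2$ and its circumscribed disc gives $4\bar\Phi(a)\bar\Phi(-a)>e^{-a^2}$ for $a\ne0$. So $J$ has its unique maximum $h_0$ at $1/2$, and the first claim follows from (d).

For a fixed point with $n_\pm\ge n/3$, part (a) shows that $b$ is bounded and that $b\pm h=\pm\psi(\pm b)+O(\sqrt\alpha)$, where $\psi=\phi/\bar\Phi$. Hence $2b-\psi(b)+\psi(-b)=O(\sqrt\alpha)$. This function of $b$ vanishes at zero. Its derivative is positive, since $1-\psi'$ is the variance of a truncated normal. Thus $b=O(\sqrt\alpha)$, and the other bounds follow from (a). □

On $\mathcal G$ the optimal split therefore has
$$\nu(r)\le8nr\quad\text{for all }r>0. \tag{3}$$
If $|A|=k$, at least half the depths in $A$ exceed $k/(16n)$. With $\ell_i=\min(\eta_i,t)$ and $\ell_A=\sum_A\ell_i$, this gives
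$$k^2\le32n\eta_A,\qquad tk^2\le32\max(t,k/n)\,n\ell_A. \tag{4}$$

**Lemma 2.4.** *Let $f_{s,\beta}(x)=E(sg+\beta\operatorname{sgn}x-|x|)_+$. Then*
$$2\int f_{s,\beta}\,\phi\le h_0\big(\sqrt{1+s^2}-1+\beta^2/2\big),$$
*with equality for $\beta=0$.*

*Proof.* By $2a_+=|a|+a$, the left side equals $E|\sqrt{1+s^2}\,g-\beta|-h_0$. This is even in $\beta$, and its second derivative in $\beta$ is at most $h_0$. □

**3. An upper bound for the number of missing points.** In this section $S$ is the optimal split.

**3.1. The law of the sample given the split.** Let $O_\sigma$ be the event that the labelling $\sigma$ is optimal, so that $\sum_\sigma P(O_\sigma)=2$. For a fixed $\sigma$ we write the $z_i$ in an orthonormal basis of $u^\perp$ that depends measurably on $u$ alone.

**Lemma 3.1.** *For a fixed $\sigma$, the variables $u$, $y$, $z$ are independent, and $y$ has density $p(y)\propto h^{d-1}e^{-\|y\|^2/2}$ on $\{h>0\}$. If $\mathbf g$ is an array of $n$ independent $N(0,I_{d-1})$ vectors and $K$ is a closed symmetric convex set of arrays, possibly depending on $y$, then*
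$$P(z\notin K,\ O_\sigma\mid y)\le P(\mathbf g\notin K)\,P(O_\sigma\mid y).$$

*Proof.* The vector $X^Ta_S=\sqrt{B(S)}\,u$ is standard normal and independent of $(I-a_Sa_S^T)X$. Its length is a $\chi_d$ variable proportional to $h$. This gives the independence and the density, and shows that $z$ is distributed as $\mathbf g$ centered in each cluster.

For fixed $y$, the constraints $\Gamma_A\ge0$ define a closed symmetric convex set of arrays $z$. Royen's Gaussian correlation inequality [20] states that two such sets are positively correlated under a centered Gaussian law. Finally $P(z\in K)\ge P(\mathbf g\in K)$ by Anderson's inequality [1], because $\mathbf g$ is distributed as $z$ plus an independent array. □

**Lemma 3.2.** *Fix $M\ge1$. With probability at least $1-C_M/n$,*
$$\|z_A\|^2\le C|A|\big(D+\sqrt{n\eta_A}\big)\quad\text{for all }A, \tag{5}$$
*and, for all grid values $t\ge\alpha$ and $0\le s,|\beta|\le Mt\le1$,*
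$$\sup_{\|\omega\|=s}G(\omega,\beta)\le\sum_if_{s,\beta}(\xi_i)+C_M\,t\sqrt{nDt}. \tag{6}$$

*Proof.* For fixed $y$, both statements define closed symmetric convex sets of arrays. By Lemma 3.1 it suffices to prove them with $\mathbf g$ in place of $z$, for fixed positive depths satisfying (3).

For (5), $\|\sum_A\sigma_ig_i\|^2/|A|$ is $\chi^2_{d-1}$, and $P(\chi^2_{d-1}>x)\le2^{d/2}e^{-x/4}$. By (3), $8n\eta_A$ is at least the sum of the ranks of the depths in $A$. The number of sets with rank sum $q$ is at most the number of partitions of $q$, hence at most $e^{3\sqrt q}$. A union bound proves (5).

For (6), let $Y_i(\theta)=(s\sigma_i\langle g_i,\theta\rangle+\sigma_i\beta-\eta_i)_+$ for unit $\theta$. Its mean is $f_{s,\beta}(\xi_i)$. By (3), $\sum_iP(Y_i(\theta)>0)^{1/2}\le C_Mnt$. The Cauchy–Schwarz inequality gives, for $k\ge2$,
$$\sum_iE|Y_i(\theta)-Y_i(\theta')|^k\le C_Mnt\,k!\,(C_Mt\|\theta-\theta'\|)^k .$$
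The same holds for $Y_i(\theta)$ itself, without the factor $\|\theta-\theta'\|$. Apply Bernstein's inequality along nets of the sphere with meshes $2^{-l}$ and sizes at most $(3\cdot2^l)^d$. With probability at least $1-Cn^{-20}$, the centered sum is everywhere at most
$$C_Mt\sum_{l\ge1}2^{-l}\big(\sqrt{ntlD}+lD\big)\le C_Mt\sqrt{nDt}.$$
There are $O(n^9)$ grid triples. □

**3.2. Moving the points along the axis.** For $M\ge1$, call a piecewise continuous $f$ *$(M,t)$-admissible* if $|f|\le M$ and $\int(1+|x|)|f(x)|\,dx\le Mt$. Let $v_i$ be the integral of $f$ over the interval with endpoints $0$ and $\xi_i$. Then $|v_i|\le M\ell_i$. Put $v_A=\sum_Av_i$ and
$$\delta=\sqrt{\frac{\log n}{nt}},\qquad R(t)=\sqrt{nt\log n}+t\sqrt{nD}.$$
A set $A$ is an *obstruction* for $f$ if
$$v_A<\ell_A/M\qquad\text{and}\qquad\Gamma_A\le C_0M\delta n\ell_A,$$
where $C_0$ is a sufficiently large absolute constant.

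**Lemma 3.3.** *Let $C_M\alpha\le t\le c_M$, and fix an $(M,t)$-admissible $f$. On $\mathcal G$, outside an event of probability $2n^{-20}$, either $f$ has an obstruction or*
$$\Delta[f]\ge-C_MR(t)-2\delta\sum_if(\xi_i)^2. \tag{7}$$

*Proof.* The range of $t$ makes $\delta$, $t$ and $\alpha$ as small as we need in terms of $M$. Fix $\sigma$, and let $\bar v_\pm$ be the cluster means of the $v_i$. On the set where all $\eta_i>0$ and $h>1/2$, define $y'=Ty$ by
$$y_i'=y_i+\sigma_i(\delta v_i+\lambda_{\sigma_i}\eta_i),\qquad \lambda_\pm=\epsilon-\delta\bar v_\pm/h,\qquad \epsilon=2M\delta t .$$
We leave $u$ and $z$ unchanged and mark the new quantities by primes. We have $0\le\lambda_\pm\le2\epsilon$, $b'=b$ and $h'=(1+\epsilon)h$.

The map $T$ is injective. Indeed, $y'$ determines $b$ and $h$. In each cluster the new depth is strictly increasing in the old depth and in $\lambda_\pm$. So only one value of $\lambda_\pm$ gives old depths with mean $h$.

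*Step 1: on $\mathcal G\cap O_\sigma$, if there is no obstruction, then $\sigma$ remains optimal.* Suppose that $\Gamma'_A<0$ for some $A$. We have
$$\Gamma_A'-\Gamma_A=(\eta_A'-\eta_A)H_A+\epsilon L_A\eta_A-(2\epsilon+\epsilon^2)h^2j_A^2,\qquad H_A=(1+\epsilon)L_A-\eta_A-\eta_A' .$$
Since $H_A+H_{A^c}=\epsilon nh$ and $\Gamma'_{A^c}=\Gamma'_A$, we may assume $0\le H_A\le Cn$. Also $\eta'_A-\eta_A\ge\delta v_A$. Hence
$$0\le\Gamma_A<-\delta v_AH_A-\epsilon L_A\eta_A+3\epsilon h^2j_A^2. \tag{8}$$
By (4), the last term is at most $CM\delta\max(t,|A|/n)\,n\ell_A$. Thus $\Gamma_A\le C_0M\delta n\ell_A$.

As $A$ is not an obstruction, $v_A\ge\ell_A/M$. Then (8) gives $L_A\eta_A<3h^2j_A^2$. The split $S^A$ beats $S$ after the move, so
$$\sqrt{B(S^A)}\ge\sqrt{B_{\max}}-2\|y'-y\|,\qquad \|y'-y\|\le C_M\delta t\sqrt n .$$
By Lemma 2.3, $|j_A|\le\varepsilon n$ with $\varepsilon$ as small as we wish. It follows that $\eta_A\le C\varepsilon^2n$, $|A|\le C\varepsilon n$ and $H_A\ge n/2$. The right side of (8) is now at most
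$$\delta n\ell_A\big(CM\max(t,\varepsilon)-1/(2M)\big)<0,$$
a contradiction.

*Step 2: the change of density.* Let $e_i=\delta f(\xi_i)+\lambda_{\sigma_i}$. The derivative of $T$ is $\operatorname{diag}(1+e_i)$ plus a matrix of rank at most three, which comes from the dependence of $b,\lambda_+,\lambda_-$ on $y$. On $\mathcal G\cap O_\sigma$,
$$\|\nabla b\|\le Cn^{-1/2},\qquad \|\nabla\lambda_\pm\|\le C_M\delta n^{-1/2},\qquad \|e\|\le C_M\delta\sqrt n,\qquad \|\xi\|\le C\sqrt n .$$
That matrix therefore has norm at most $C_M\delta$, and $\det T'\ge\frac12\prod(1+e_i)$. Since $h'\ge h$,
$$\log\frac{p(Ty)\det T'}{p(y)}\ge\sum_i\big(e_i-y_i(y_i'-y_i)\big)-\sum_ie_i^2-\tfrac12\|y'-y\|^2-\log2 .$$
The first sum equals
$$\delta\sum_i\big(f(\xi_i)-\sigma_iy_iv_i\big)+\sum_\pm\lambda_\pm\sum_{S_\pm}(1-y_i\xi_i).$$
Integrating the truncated first moments of Lemma 2.2(a) against $f$ gives
$$\sum_i\sigma_iy_iv_i=n\int f(x)\phi(b+x)\,dx+O(Mt\sqrt{nD}).$$
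The same lemma and (2) give $\sum_{S_\pm}(1-y_i\xi_i)=O(\sqrt{nD})$. So the logarithm of the ratio is at least
$$-\delta\Delta[f]-2\delta^2\sum_if(\xi_i)^2-C_M\delta t\sqrt{nD}-C_Mt\log n-\log2 .$$
Because $\delta\sqrt{nt\log n}=\log n$, this exceeds $20\log n$ if (7) fails with a large enough $C_M$.

*Step 3.* Consider the pairs $(y,z)$ for which $(Ty,z)\in O_\sigma$ and the ratio is at least $n^{20}$. By injectivity and a change of variables, they have probability at most $n^{-20}P(O_\sigma)$. Summing over $\sigma$ finishes the proof. □

We call $f$ *outward* if $v_i\ge\ell_i/M$ for every possible value of $\xi_i$. Such a function has no obstruction. If $|f(x)|\le Me^{-|x|/(Mt)}$, then $\sum f(\xi_i)^2\le C_Mnt$ by (3), and (7) becomes
$$\Delta[f]\ge-C_MR(t). \tag{9}$$
We use Lemma 3.3 for $O(n^9)$ functions with grid parameters and absolute values of $M$. With high probability it holds for all of them together.

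**3.3. Comparison of scales.**

**Theorem 3.4.** *If $\alpha\le c$, then with high probability the optimal split has $\Delta(t)\le C\sqrt{nDt}$ for all $t>0$. Moreover, for all intervals $I\subset[-2,2]$,*
$$|\#\{y_i\in I\}-n\gamma(I)|\le C\big(\sqrt{nD|I|}+D\big). \tag{10}$$

*Proof.* For $t\le C\alpha$ the first bound follows from $\Delta(t)\le nt$, and for $t\ge c$ from Lemma 2.2(a). Rounding $t$ down to the grid decreases $\Delta(t)$ by at most $n^{-2}$. So take a grid point $t\in[C\alpha,c]$. The constants in the estimates below do not grow when this range is narrowed, and we narrow it as needed.

Consider the $(16,t)$-admissible function
$$f^*=2\cdot1_{t/64}+\tfrac1{32}1_{64t}-1_t .$$
If it has no obstruction, (9) gives
$$\Delta(t)\le2\Delta(t/64)+\tfrac1{32}\Delta(64t)+C\sqrt{nDt}. \tag{11}$$
We show that if it has an obstruction $A$, then $\Delta(t)\le C\sqrt{nDt}$.

*Step 1: $\eta_A$ has order $nt^2$.* Let $A_0=\{i\in A:t/64<\eta_i<64t\}$. We have $v_i\ge\ell_i$ on $A\setminus A_0$ and $v_i\ge-\ell_i$ on $A_0$. Therefore $\ell_A\le3\ell_{A_0}\le Cnt^2$. By (4), $|A|\le Cnt$, and so $\eta_A\le|A|^{1/2}\|\xi\|\le Cn\sqrt t$. For every $A'\subset A$, (4) and (5) now give
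$$\|\zeta_{A'}\|^2\le C|A'|\big(D+\sqrt{n\eta_{A'}}\big)+C\sqrt t\,n\eta_{A'}. \tag{12}$$
The definition of an obstruction gives
$$\|\zeta_A\|^2\ge(L_A-C\delta n)\eta_A. \tag{13}$$
Comparing (13) with (12) for $A'=A$ yields $n\eta_A\le C(|A|D+|A|^2)\le Cn^2t^2$.

For the reverse bound, let $A_1=\{i\in A:\eta_i>t/64\}$. Then $\eta_{A\setminus A_1}\le\ell_A\le3\eta_{A_1}$, so $\eta_{A\setminus A_1}\le\frac34\eta_A$. Optimality gives $\|\zeta_{A\setminus A_1}\|^2\le\frac34L_{A\setminus A_1}\eta_A$. By (2), (13) and the triangle inequality, $\|\zeta_{A_1}\|^2\ge cn\eta_A$. Since $|A_1|\le64\eta_A/t$, inequality (12) implies
$$cn\le C\big(D+\sqrt{n\eta_A}\big)/t+C\sqrt t\,n .$$
Hence $\eta_A\ge cnt^2$.

*Step 2: a bound for a smoothed deficit.* Put
$$(\omega,\beta/h)=\frac{(z_A,hj_A)}{L_A/2-\eta_A},\qquad s=\|\omega\|,\qquad \varrho=\sqrt{1+s^2+\beta^2/h^2}.$$
By Step 1 and (13), $ct^2\le s^2+\beta^2\le Ct^2$. Equality holds in (1), and $\Gamma_A\le C\delta n^2t^2$. With (2) this gives
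$$G(\omega,\beta)\ge\tfrac12nh_0(\varrho-1)-Ct\sqrt{nDt}.$$
Round $s$ and $\beta$ to the grid, keeping the direction of $\omega$. This changes both sides by $O(n^{-2})$.

Since $1/h_0^2=\pi/2$, we have $\varrho-\sqrt{1+s^2}\ge0.7\beta^2$. Replacing $\phi(x)$ by $\phi(b+x)$ changes $\int f_{s,\beta}\phi$ by $O(\sqrt\alpha\,t^2)$. So (6) and Lemma 2.4 give
$$G(\omega,\beta)\le\tfrac12nh_0(\varrho-1)-n\beta^2/20-\Delta[f_{s,\beta}]+Ct\sqrt{nDt}.$$
Consequently
$$\Delta[f_{s,\beta}]+n\beta^2/20\le Ct\sqrt{nDt}. \tag{14}$$

*Step 3: removing the smoothing.* Let $\kappa>0$ be a small absolute constant.

If $|\beta|\le s$, then $s\ge ct$ and $f_{s,\beta}\ge sE(g-2)_+$ on $[-s,s]$. The function $f_{s,\beta}/t-\kappa1_t$ is then outward for an absolute $M$. By (9) and (14), $\kappa\Delta(t)\le C\sqrt{nDt}$.

If $|\beta|>s$, then $\beta^2/20\ge2\kappa t^2$. The function $f_{s,\beta}/t+\kappa1_t$ is outward, so $\Delta[f_{s,\beta}]/t\ge-\kappa nt-CR(t)$. Now (14) gives $\kappa nt\le C\sqrt{nDt}$, and we use $\Delta(t)\le nt$.

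*Step 4: conclusion.* The quantity $K=\sup_{t>0}\Delta(t)/\sqrt{nDt}$ is finite. At every scale, either the ratio is at most $C$, or (11) bounds it by $K/4+K/4+C$. Thus $K\le C$.

For (10), let $I'\subset[-3,3]$ have grid endpoints and length $t\in[C\alpha,c]$. Both functions $2\cdot1_t\pm1_{I'}$ are outward and $(12,t)$-admissible. They satisfy $\sum f(\xi_i)^2\le Cnt+2|\Delta[1_{I'}]|$. By (7),
$$|\Delta[1_{I'}]|\le2\Delta(t)+CR(t)+4\delta|\Delta[1_{I'}]|.$$
The last term can be absorbed, which proves (10) for $I=b+I'$. Other intervals of length at most $c$ follow by inclusion, and longer ones from Lemma 2.2(a). □

**4. A lower bound for the number of missing points.** If too few points are missing, a small tilt of the boundary improves the split. We average over random tilts whose covariance is adapted to the data.

**4.1. A lower tail estimate.** Let $\mathcal Q$ be the set of symmetric $p\times p$ matrices with $\lfloor p/2\rfloor$ eigenvalues $1$, as many eigenvalues $-1$, and one zero eigenvalue if $p$ is odd. For $Q\in\mathcal Q$ and $0<\kappa\le1/2$, let $w_Q\sim N(0,(I+\kappa Q)/p)$. The law of $\rho=\|w_Q\|$ does not depend on $Q$, and $E\rho^2=1$. We take $\rho$ independent of $g$.

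**Lemma 4.1.** *There is an absolute $\kappa$ with the following property. Let $p\ge C$ and $m\ge8p$. Let $a_1,\dots,a_n\ge0$ satisfy $\#\{a_i\le2\}\ge m/4$ and $\#\{a_i\le r\}\le16mr$ for $r\ge1$. For independent $g_i\sim N(0,I_p)$, put*
$$\Psi=\sup_{Q\in\mathcal Q}\sum_iE_w\big(|\langle g_i,w_Q\rangle|-a_i\big)_+ .$$
*Then, with probability at least $1-e^{-cp^2}$,*
$$\Psi\ge\sum_iE(\rho|g|-a_i)_++c\sqrt{mp}.$$

*Proof.* Write $g_i=\sqrt{pr_i}\,\theta_i$ with $\|\theta_i\|=1$. The $i$th summand is $k_i(r_i(1+\kappa\theta_i^TQ\theta_i))$, where
$$k_i(q)=E(\sqrt q\,|g|-a_i)_+,\qquad k_i'(q)=\phi(a_i/\sqrt q)/\sqrt q .$$
Its mean given $r_i$ does not depend on $Q$, and its overall mean is $E(\rho|g|-a_i)_+$.

We first bound $E\Psi$. Condition on the $r_i$ and center each summand. By Jensen's inequality, the expected supremum is nonnegative and does not increase when we keep only the indices in
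$$\mathcal J=\{i:a_i\le2,\ 1/2\le r_i\le2\}.$$
With probability at least $1/2$ we have $m/8\le|\mathcal J|\le32m$. Assume this. For $i\in\mathcal J$ and $|x|\le1$,
$$k_i(r_i(1+\kappa x))=k_i(r_i)+\kappa\lambda_ix+\chi_i(x),$$
where $c\le\lambda_i\le C$, $\chi_i(0)=0$, and $\chi_i$ is $C\kappa^2$-Lipschitz.

The linear terms sum to $\kappa\operatorname{tr}(QZ)$, where $Z=\sum_{\mathcal J}\lambda_i(\theta_i\theta_i^T-I/p)$. The supremum of $\operatorname{tr}(QZ)$ is the sum of the distances of the eigenvalues of $Z$ from their median. As $\operatorname{tr}Z=0$, this is at least $\frac12\operatorname{tr}|Z|$.

We have $E\operatorname{tr}Z^2\ge cm$. Bernstein's inequality on a $1/4$-net gives $E\|Z\|_{op}^4\le Cm^2/p^2$. By Hölder's inequality,
$$E\operatorname{tr}|Z|\ge\frac{(E\operatorname{tr}Z^2)^{3/2}}{(E\operatorname{tr}Z^4)^{1/2}}\ge c\sqrt{mp}.$$
By symmetrization and the contraction principle [15], with independent random signs $\varepsilon_i$, the centered terms $\chi_i$ contribute at most
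$$C\kappa^2\sqrt p\;E\Big\|\sum_{\mathcal J}\varepsilon_i\theta_i\theta_i^T\Big\|_{HS}\le C\kappa^2\sqrt{mp}.$$
For small $\kappa$ we obtain $E\Psi\ge\sum_iE(\rho|g|-a_i)_++c\sqrt{mp}$.

The function $\Psi$ is convex in the array $\mathbf g=(g_i)$. The formula for $k_i'$ and the counting hypothesis give
$$E\|\nabla\Psi\|^2\le\frac Cp\sum_iEe^{-a_i^2/(2r_i)}\le\frac{Cm}p .$$
We finish with a standard transport argument, cf. [5]. Suppose that the event $\{\Psi\le E\Psi-x\}$ has probability $q>0$. Talagrand's inequality [23] couples $\mathbf g$ with an array $\mathbf g'$ conditioned on this event so that $E\|\mathbf g-\mathbf g'\|^2\le2\log(1/q)$. By convexity,
$$x\le E\langle\nabla\Psi(\mathbf g),\mathbf g-\mathbf g'\rangle\le C\sqrt{(m/p)\log(1/q)}.$$
Take $x$ to be a small multiple of $\sqrt{mp}$. □

**4.2. Tilting the boundary.** With $p=d-1$, define
$$\bar f_t(x)=E(t\rho g-|x|)_+=\int_0^\infty1_r(x)\,P(t\rho g>r)\,dr .$$
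We have $\bar f_t\le t$, $\int\bar f_t=t^2/2$ and $\bar f_t(x)\le Cte^{-c|x|/t}$.

**Lemma 4.2.** *Let $C\log n\le d\le cn$. With high probability the following holds for all grid points $t\in[C\alpha,c]$, all $\tau\ge0$, and all fixed points $S$ with $n_\pm\ge n/3$. Suppose that $\nu(t)\ge nt/4$, that $\nu(r)\le8nr$ for $r\ge t$, and that $B(S^A)\le B(S)+\tau$ whenever $|A|\le2nt+C_1\sqrt{nD}$. Then*
$$\Delta[\bar f_t]\ge ct\sqrt{ndt}-C\tau .$$

*Proof.* Take a net of mesh $n^{-3}$ of pairs $(u',b')$ with $\|u'\|=1$ and $|b'|\le1$. It has $e^{O(d\log n)}$ elements. For each pair and each $t$, condition on the $\langle x_i,u'\rangle$. Whenever its counting hypotheses hold, apply Lemma 4.1 in $u'^\perp$ with $m=nt$ and $a_i=|\langle x_i,u'\rangle-b'|/t$. Since $d\ge C\log n$, the total failure probability is at most $1/n$.

Assume $\mathcal G$. Given $S$, choose $(u',b')$ nearest to $(u,b)$. Then $|ta_i-\eta_i|\le Cn^{-5/2}\le t$, so the counting hypotheses hold, and the lemma supplies a matrix $Q$. Let $\omega$ be the projection of $tw_Q$ onto $u^\perp$.

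Replacing $ta_i$ by $\eta_i$ and $tw_Q$ by $\omega$ costs $O(n^{-2})$. Discarding the event $\|w_Q\|>2$ costs $O(ne^{-cd})=O(n^{-2})$. Thus
$$E_w\Big[1_{\{\|w_Q\|\le2\}}\sum_i\big(|\langle x_i,\omega\rangle|-\eta_i\big)_+\Big]\ge2\sum_i\bar f_t(\xi_i)+ct\sqrt{ndt}. \tag{15}$$

Let $\|w_Q\|\le2$ and $\beta=\langle\bar x,\omega\rangle$, so that $\beta^2\le C\alpha\|\omega\|^2$. The sum on the left of (15) equals $G(\omega,\beta)+G(-\omega,-\beta)$. By Lemma 2.2(c), each of these is attained at a set $A$ of size at most $2nt+C_1\sqrt{nD}$. Such sets have $\Gamma_A\ge-n\tau/4$. By (1) and (2), the sum is at most
$$nh_0\big(\sqrt{1+t^2\|w_Q\|^2}-1\big)+Ct^2\sqrt{nD}+C\tau .$$
By the equality case of Lemma 2.4, the first term has expectation $2n\int\bar f_t\phi$. Shifting $\phi$ by $b$ costs another $O(t^2\sqrt{nD})$. Comparison with (15) proves the claim, because $t^2\sqrt{nD}\le C\sqrt t\cdot t\sqrt{ndt}$ and $t$ is small. □

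**Theorem 4.3.** *Let $C\log n\le d\le cn$. With high probability the optimal split satisfies*
$$c\sqrt{ndt}\le\Delta(t)\le C\sqrt{ndt}\qquad\text{for all }\ Cd/n\le t\le c .$$

*Proof.* The upper bound is Theorem 3.4. For the lower bound we may round $t$ up to the grid. If $\nu(t)<nt/4$, then $\Delta(t)\ge cnt$, which is enough.

Otherwise Lemma 4.2 applies with $\tau=0$. The function $2\cdot1_t-\bar f_t/t$ is outward, so (9) gives
$$2\Delta(t)\ge c\sqrt{ndt}-C\sqrt{nt\log n}-Ct\sqrt{nD}.$$
The first term dominates in the stated range. □

**5. The dip and the dip test.**

**5.1. The optimal split.**

**Theorem 5.1.** *For all $d\ge2$, with high probability the optimal split satisfies*
$$\operatorname{dip}(S)\le C\min\Big(1,\frac{d+\log n}n\Big)^{3/5}.$$
*If $d\ge C\log n$, then with high probability also*
$$\operatorname{dip}(S)\ge c\min(1,d/n)^{3/5}.$$

*Proof.* Let $P_n$ and $F_n$ be the empirical measure and distribution function of the $y_i$.

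*Upper bound.* We may assume that $\alpha$ is small. Let $U$ be the greatest convex minorant of $F_n$ on $(-\infty,0)$ and its least concave majorant on $[0,\infty)$. This is a unimodal distribution function. The two half-lines are treated alike, so let $x\ge0$.

The height above $F_n(x)$ of a chord of $F_n$ over $[a,a']$, where $0\le a<x<a'$, is a convex combination of
$$\phi(x)(x-a)-P_n(a,x]\qquad\text{and}\qquad P_n(x,a']-\phi(x)(a'-x).$$
Each of these is at most
$$|P_n(I)-\gamma(I)|-\int_I|\phi-\phi(x)| \tag{16}$$
for the corresponding interval $I$. Let $r$ be the right endpoint of $I$, and let $q=\gamma(I)\le|I|\le r$. Integrating over the half of $I$ farther from $x$ shows that the integral is at least $cq\min(1,r|I|)$.

If $r\le1$, then (10) bounds (16) by $C\sqrt{\alpha q}+C\alpha-cq^3\le C\alpha^{3/5}$. If $r>1$, then Lemma 2.2(b) bounds it by
$$C\sqrt{\alpha'q}+C\alpha'-cq^2\le C\alpha'^{2/3}\le C\alpha^{3/5}.$$
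Hence $\sup|U-F_n|\le C\alpha^{3/5}$.

*Lower bound for $d\le c_2n$, with $c_2$ small.* Let $U$ be unimodal with $\sup|U-F_n|\le\epsilon$, and put $r_0=\alpha^{1/5}$. By (2) and (10), the average density of $U$ on each of $(b-2r_0,b-r_0]$ and $(b+r_0,b+2r_0]$ is at least
$$\phi(0)-Cr_0^2-2\epsilon/r_0 .$$
By unimodality, the same lower bound holds on every interval between these two. Therefore
$$\Delta(r)\le n(Crr_0^2+6\epsilon) \tag{17}$$
for $r\le r_0$. Apply Theorem 4.3 at $r=c_3r_0$, where $c_3$ is a small constant. We get $6\epsilon\ge(c\sqrt{c_3}-Cc_3)\alpha^{3/5}$, as required.

*Lower bound for $d>c_2n$.* We first show that $B_{\max}\ge d+c\sqrt{nd}$ with high probability. Use cluster sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Assign the first half of the points in a fixed way, as evenly as possible, and let $w$ be their contribution to $X^Ta_S$. Then $\|w\|^2$ is distributed as $q\chi^2_d$ for some $q\in[1/3,2/3]$.

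Fill the remaining places in $S_+$ with the points that have the largest $\langle x_i,w\rangle$. With high probability the second half contributes at least $c\sqrt n$ in the direction of $w$. Its orthogonal contribution has squared norm distributed as $(1-q)\chi^2_{d-1}$. So $B(S)\ge d-C\sqrt{d\log n}+c\sqrt{nd}$, which proves the claim.

Each $B(S)$ is $\chi^2_d$, and $P(\chi^2_d>d+2\sqrt{dx}+2x)\le e^{-x}$. A union bound over splits with a cluster smaller than $\varepsilon n$, for a small constant $\varepsilon$, shows that none of them is optimal. A union bound over all splits gives $B_{\max}\le Cd$. So with high probability $n_\pm\ge\varepsilon n$ and $h^2\le Cd/n$.

Also with high probability, for every $i$,
$$d/2\le\|x_i-\bar x\|^2\le2\|\zeta_{\{i\}}\|^2\le4nh\eta_i .$$
Hence no $y_i$ lies within $ch$ of $b$. By Markov's inequality, at least $\varepsilon n/2$ of them lie within $2h$ of $b$ on each side. Comparing average densities as above gives $\operatorname{dip}(S)\ge c$. □

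The dip test rejects when the dip exceeds a critical value $q_n$. At a fixed level, the usual calibration by the uniform distribution has $\sqrt n\,q_n$ bounded away from zero and infinity [14].

**Corollary 5.2.** *Suppose that $\sqrt n\,q_n$ is bounded away from zero and infinity. There are constants $0<k_1<k_2$, depending only on these bounds, such that for the optimal split, as $n\to\infty$,*
$$P(\operatorname{dip}(S)>q_n)\to\begin{cases}0&\text{if }d\le k_1n^{1/6},\\ 1&\text{if }d\ge k_2n^{1/6}.\end{cases}$$

*Proof.* If $d=kn^{1/6}$, then $(d/n)^{3/5}=k^{3/5}n^{-1/2}$. Both bounds of Theorem 5.1 are nondecreasing in $d$. □

**5.2. Locally optimal splits.** The k-means method need not reach the optimal split. The lower bound survives under a local condition.

**Theorem 5.3.** *Let $C\log n\le d\le cn$ and $\Lambda=\log(n/d)$. With high probability the following holds for every fixed point $S$ with $n_\pm\ge n/3$. If moving at most $n^{4/5}d^{1/5}$ points never increases $B(S)$ by more than $\tau=c\,n^{1/5}d^{4/5}\Lambda^{-6/5}$, then*
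$$\operatorname{dip}(S)\ge c\,(d/n)^{3/5}\Lambda^{-2/5}.$$

*Proof.* Let $U$ be unimodal with $\sup|U-F_n|\le\epsilon$, and put $r_0=\alpha'^{1/5}$. Using Lemma 2.2(b) in place of (10), we obtain (17) for $r\le r_0$. For $r>r_0$ it follows directly from Lemma 2.2(b). Integrating (17) against $P(t\rho g>r)$ gives
$$\Delta[\bar f_t]\le n(Ct^2r_0^2+6t\epsilon).$$

Take the grid point $t$ nearest to $c_3\alpha^{1/5}\Lambda^{-4/5}$. Since $\alpha$ is small, $t$ is much larger than $\sqrt\alpha$, and Lemma 2.2(a) gives the counting hypotheses of Lemma 4.2. Also $2nt+C_1\sqrt{nD}\le n^{4/5}d^{1/5}$. That lemma yields
$$6\epsilon\ge c\sqrt{\alpha t}-Ctr_0^2-\frac{C\tau}{nt}.$$
In units of $\alpha^{3/5}\Lambda^{-2/5}$, the first two terms have orders $\sqrt{c_3}$ and $c_3$. Choose $c_3$ small, and then choose the constant in $\tau$ small. □

**6. Concluding remarks.** Theorem 4.3 says that, within distance $t$ of the boundary, the average projected density falls short of the normal one by an amount of order $\sqrt{d/(nt)}$. The normal density itself varies by an amount of order $t^2$ there. The two balance at $t=(d/n)^{1/5}$, which explains the exponent $3/5$.

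The false bimodality thus becomes significant while all projections are still uniformly close to normal. It also appears far below the dimension $n/10$ at which, according to [19], barely bimodal true clusters are lost. Sharper calibration makes matters worse. By Theorem 5.1, critical values of order $n^{-3/5}$, as in [7], lead to rejection with probability tending to one as soon as $d\ge C\log n$.

We have not determined the constants, and our lower bounds do not cover $d<C\log n$. We also make no claim about fixed points of the k-means method that fail the condition of Theorem 5.3.
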